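# Propagating Dominance Can Prevent Pareto Front Learning from Terminating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhirkin, Basset, Maler and Requeno learn a monotone partition of $[0,1]^n$ by binary search on the diagonal of the largest unclassified box. Their enhanced algorithm propagates each point found to the other boxes, and is claimed to converge. We show that it need not. We assume exact search and deterministic tie-breaking, ignore overlaps of volume zero, and propagate only what the oracle has confirmed. In every dimension $n\ge 8$ there is a partition on which the unclassified volume stays forever above an absolute positive constant. For every $\delta<1$ and all sufficiently large $n$, it can be kept above $\delta$. Drawing the box with probability proportional to its volume restores convergence, with the optimal exponent.

## 1 Introduction

The feasible costs of a *multi-criteria optimization* problem form an upward-closed set $\overline X$, whose minimal elements are the *Pareto front*. The same structure arises in parameter synthesis for Signal Temporal Logic (STL), where $\overline X$ is the set of valuations for which a signal satisfies a monotone formula. In both settings one has a membership oracle for $\overline X$ and wants to classify all of the space except a part of volume $\delta$.

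The algorithm of Bakhirkin, Basset, Maler and Requeno [1] stores the unclassified region as a list of boxes. It takes the largest box, locates the boundary on its diagonal, and splits what remains. The enhanced version [1, Sect. 5.3], recommended there for high dimension, also removes from every other box the part comparable to the point found. Section 6 of [1] asserts that both versions converge, and derives a bound on the number of steps that is polynomial in $1/\delta$ for fixed dimension. That derivation needs the list to grow linearly, which it does without propagation. The authors note that propagation may fragment the list, and one might expect this to cost only a worse exponent.

In this paper we show that the enhanced algorithm admits no bound at all. For $n\ge8$ and small enough $\delta$, it can run forever (Theorem 1). In high dimension it can run forever while classifying an arbitrarily small fraction of the cube (Theorem 2). These results concern the exact-search model analysed in [1], with any deterministic tie-breaking rule and the conventions of Section 3.2. The threshold in Theorem 1 is extremely small and the dimension in Theorem 2 is extremely large, so we make no claim about typical inputs.

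The idea is to make propagation shred one region faster than the algorithm works through another. For each $k$, Section 4 creates boxes of volume at least roughly $2^{-7k/2}$ whose points cut four coordinates at mesh $2^{-k}$. In Section 5 these cuts split a fixed region into boxes of volume $O(2^{-4k})$. Those boxes are always too small to be selected. Section 6 gives the repair.

## 2 Related Work

Diagonal search was proposed by Maler [8], following the query-based approximation of Pareto fronts in [7]. Propagation and the decomposition into $2n-3$ boxes were added in [1], and the method underlies the ParetoLib tool [9]. We know of no other analysis of the version with propagation.

Other multi-criteria methods also update several boxes after each new point. Dächert and Klamroth [3] solve discrete tricriteria problems with linearly many subproblems. Eichfelder and Warnow [4] prove termination of a method that stops when every box is thin. Gokaj, Marianczuk and Truschel [5] use a coordinate-by-coordinate subdivision like that of [1], and bound the number of boxes generated by $k$ points by $O(k^{n-1})$. These results concern different oracles and selection rules, and do not decide whether selection by volume converges.

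For monotone functions of $r$ variables, the optimal $L_1$ error after $m$ evaluations has order $m^{-1/r}$ [6]. The exponent $n-1$ in Section 6 is the counterpart of this classical rate. Sampling from the unclassified region of a monotone partition appears in work of Bousquet [2], and our repair applies that idea to the choice of a box.

## 3 Preliminaries

### 3.1 Notation

Let $X=[0,1]^n$ with $n\ge3$. A *monotone partition* $(\underline X,\overline X)$ consists of a closed, upward-closed set $\overline X\subseteq X$ and its complement. A *box* is a non-empty product of open intervals $B=\prod_i(l_i,u_i)$, with corners $l=l(B)$ and $u=u(B)$. As a box, $X$ stands for its interior. Put
$$z=n-3,\qquad d=n-4,$$
and call the last three coordinates the *tail*.

The upward and downward *orthants* with apex $y$ are $y^\uparrow=\{x:x_i>y_i\ \forall i\}$ and $y^\downarrow=\{x:x_i<y_i\ \forall i\}$. Up to null sets, their complements are partitioned respectively by the sets
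$$U_i(y)=\{x: x_j>y_j\ \forall j<i,\ x_i<y_i\},\qquad D_i(y)=\{x: x_j<y_j\ \forall j<i,\ x_i>y_i\}.$$

**Definition 1 (Children).** Let $y=l+\lambda(u-l)$ lie on the diagonal of $B$. A word over $\{0,1,\star\}$ denotes the sub-box whose $i$th side is $(l_i,y_i)$, $(y_i,u_i)$ or $(l_i,u_i)$, according to its $i$th letter. The *children* of $B$ are the $2n-3$ sub-boxes of [1, Proposition 1]:

| child | word | fraction of $\mathrm{Vol}(B)$ |
|---|---|---|
| $S_j(B)$, $1\le j\le z$ | $\star^{j-1}10^{n-j}$ | $(1-\lambda)\lambda^{n-j}$ |
| $S'_j(B)$, $1\le j\le z$ | $\star^{j-1}01^{n-j}$ | $\lambda(1-\lambda)^{n-j}$ |
| $P(B),\ Q(B),\ R(B)$ | $\star^z10\star,\ \ \star^z{\star}10,\ \ \star^z0{\star}1$ | $\lambda(1-\lambda)$ |

This family is invariant under cyclic shifts of the tail. Our proofs never use the order of the tail coordinates in $U_i$ and $D_i$, so we may use this symmetry freely.

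### 3.2 The learning algorithm

**Algorithm 1** (diagonal search with propagation). Start with $L=\{X\}$ and repeat until $\mathrm{Vol}(L)\le\delta$:

1. Select a box $B$ of largest volume and remove it from $L$.
2. By binary search, find $y=l+\lambda(u-l)$, with $\lambda\in[0,1]$, such that the open diagonal of $B$ lies in $\underline X$ below $y$ and in $\overline X$ above $y$.
3. If $\lambda>0$, *propagate* $y^\downarrow$: replace each $Z\in L$ that meets it by the non-empty *pieces* $Z\cap D_i(y)$.
4. If $\lambda<1$, propagate $y^\uparrow$ in the same way, with pieces $Z\cap U_i(y)$.
5. If $0<\lambda<1$, insert the children of $B$ into $L$.

This is the algorithm of [1, Sect. 5.3] with search error $\epsilon=0$. Line 3 is its Definition 6, and line 4 is the mirror image. We ignore overlaps of volume zero, as in [1, Sect. 4]. Ties in line 1 are broken by an arbitrary deterministic rule, which may depend on the history of the run.

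The case $\lambda\in\{0,1\}$, where the open diagonal lies on one side of the boundary, is not discussed in [1]. The oracle has then confirmed only one of the two orthants, and only that one is propagated. Remark 1 shows that propagating both does not give a correct algorithm.

The boxes of $L$ are disjoint and miss all propagated orthants. Up to a null set they cover the rest of $X$. A box of $L$ is *hit* when a propagated orthant meets it. The *descendants* of a box are the box itself, its children or pieces, and so on. An orthant *comes from* $B$ if it is propagated at a step that selects a descendant of $B$. It is then contained in $l(B)^\uparrow$ or in $u(B)^\downarrow$.

In particular, suppose one child has the letter 1 at a position where another has 0. Then upward orthants from the first miss the second, and downward orthants from the second miss the first. We use this fact throughout.

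### 3.3 Playing the oracle

We call $\lambda$ the *answer* given to $B$, and $y$ the point *found*. Answers can be chosen freely.

**Lemma 1.** *Consider a finite or infinite run in which the answers are chosen arbitrarily in $[0,1]$. There are two monotone partitions that both produce this run, and that disagree on every open subset of $X$ missed by all propagated orthants.*

*Proof.* Suppose that propagated orthants $y^\uparrow$ and $y'^\downarrow$ meet. Then $y_i<y'_i$ for all $i$, so the later apex lies in the earlier orthant. That apex is in the closure of the selected box, which therefore meets the earlier orthant. This is impossible.

Take for $\overline X$ either the closure in $X$ of the union of the upward orthants, or the complement in $X$ of the union of the downward ones. Both sets are closed and upward-closed. Within $X$, both contain every upward orthant and miss every downward one. Hence each search returns the prescribed answer. ∎

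## 4 A Supply of Large Cutting Boxes

Fix $n\ge8$ and $\theta\in(0,2/3]$ such that
$$(1-\theta)^{n-7}<\min(\theta,1/2).\tag{1}$$
This holds for $\theta=2/3$ and every $n\ge8$, and for any $\theta$ once $n$ is large.

### 4.1 High and low boxes

Most boxes are answered by one of two rules.

**Definition 2 (High and low).** If a box is declared *high*, all its descendants get the answer 0. This is also the answer whenever we prescribe no other.

If a box with $u_z\le\theta$ is declared *low*, its descendants with $u_z<\theta$ get the answer 1. Those with $u_z=\theta$ get an answer $\lambda\in(0,1)$ so close to 1 that, for every $i$,
$$y_i>c\quad\text{whenever } c<u_i \text{ and } c \text{ is the } i\text{th coordinate of a point found earlier.}\tag{2}$$

These are finitely many conditions, so such a $\lambda$ exists. In this section all boxes have $u_z\le\theta$, and the answer 1 is given only when $u_z<\theta$. Hence every point found in them has $y_z<\theta$.

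**Lemma 2.** *Let $\mathcal F\subseteq L$ be a set of low boxes and $j$ a tail coordinate. Let $c$ be the $j$th coordinate of a point already found, with $u_j>c$ for all boxes of $\mathcal F$. Suppose that, from now on, every upward orthant hitting a descendant of $\mathcal F$ comes from $\mathcal F$, and every downward one has $y_z<\theta$. Then all upward orthants from $\mathcal F$ lie in $\{x_j>c\}$.*

*Proof.* We show by induction that every descendant with $u_z=\theta$ has $u_j>c$. Only these descendants produce upward orthants, and by (2) their points have $y_j>c$.

Such a descendant arises from a box that also has $u_z=\theta$. If it is a piece left by a downward orthant, it lies in $D_i(y)$ with $i\le z$, because $y_z<\theta$. Its tail is then unchanged. Otherwise it is a child, or a piece left by an upward orthant from $\mathcal F$. Then $u_j$ is unchanged or becomes some $y_j>c$. ∎

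### 4.2 Branching

**Definition 3 (Nodes).** A *node* is a box $(0,1)^d\times(l_z,\theta)\times W$, where $W$ is a three-dimensional box. It is *isolated* if every orthant that is propagated after the node enters $L$, and that meets it as a set, comes from it.

To *branch* a node $N$, give the answer $2/3$ to $N$ and to each of its children $P,Q,R$. Declare the $S_j(N)$ low and the $S'_j(N)$ high. For $H\in\{P,Q,R\}$, keep $S_z(H)$ as a new node, declare $S_1(H),\dots,S_d(H)$ low, and declare the other children of $H$ high.

**Lemma 3.** *If $N$ is isolated, then $P,Q,R$ are not hit before they are selected. The three new nodes are isolated, and each has volume $\frac{16}{729}\mathrm{Vol}(N)$.*

*Proof.* Rescale $N$ to the unit cube. The point found in $P$ is
$$(\tfrac23,\dots,\tfrac23,\ \tfrac89,\tfrac49,\tfrac23).$$
Inside $N$, its orthants lie in the sub-boxes $1^z1{\star}1$ and $0^z{\star}00$, which miss all other children of $N$. The same holds for $Q$ and $R$ by symmetry. These three boxes are larger than all other proper descendants of $N$. So they are selected before those descendants, and without being hit.

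By symmetry it suffices to treat $S_z(P)$. Its tail is $(\frac23,\frac89)\times(0,\frac49)\times(0,\frac23)$ and its $z$-side is $(\frac23,1)$, which gives the volume. We check that the orthants from the rest of $N$ miss it.

- High children of $P$ produce only upward orthants, and have a letter 1 in the tail, where $S_z(P)$ has $000$.
- Low children of $P$ produce only downward orthants, which lie in $\{x_z<2/3\}$.
- Downward orthants from $Q$, $R$ and the $S_j(N)$ lie in $\{x_{n-2}<2/3\}$. For $Q$ and $R$ this holds because the points found in them have tails $(\frac23,\frac89,\frac49)$ and $(\frac49,\frac23,\frac89)$, and their children that are not high have tail $000$.
- Upward orthants from $Q$, $R$ and the $S'_j(N)$ lie in $\{x_{n-1}>2/3\}$ or in $\{x_n>2/3\}$.
- Upward orthants from the $S_j(N)$ lie in $\{x_{n-1}>4/9\}$, by Lemma 2 applied once $P$ has been selected. Its hypothesis holds because $N$ is isolated and every other child of $N$ has a letter 1 in the tail. ∎

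### 4.3 Cutting

Let $t\in[\theta,1)$. To use a node $E$ as a *leaf with value $t$*, answer as follows.

1. Give $2/3$ to $E$, and to the first of $P(E),Q(E),R(E)$ to be selected.
2. Declare the other two high.
3. Give $t$ to $F=S_z(E)$.
4. After that step, declare low all descendants of $E$ that are in $L$.

**Lemma 4.** *If $E$ is isolated, then for each $i\le4$ the step on $F$ creates a box $C_i$ that is not hit before it is selected. It satisfies*
$$\mathrm{Vol}(C_i)=\tfrac4{81}\,t(1-t)^{i-1}\mathrm{Vol}(E),$$
*and its upper corner has $u_i=t$, $u_z=\theta$, and $u_j=1$ for all other $j\le d$.*

We call $C_i$ a *cutter* in direction $i$.

*Proof.* Rescale $E$ to the unit cube, and assume by symmetry that $P=P(E)$ is selected first. As in Lemma 3, this step hits no other child of $E$.

The next descendant selected is $Q(E)$ or $R(E)$. It leaves of the other a single box of volume at least $4/27$. All remaining descendants have volume at most $8/81$, so that box comes next. These two steps remove $\{x_{n-1}>2/3\}$ and $\{x_n>2/3\}$ from $E$. What is left consists of the boxes $S_j(E)$, the boxes $S_j(P)$, and
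$$C=(0,1)^z\times(\tfrac23,1)\times(\tfrac49,\tfrac23)\times(0,\tfrac23),\qquad C'=(0,1)^z\times(\tfrac89,1)\times(0,\tfrac49)\times(0,\tfrac23).$$
The largest of these is $F$, of volume $8/81$. The box $C$ has volume $4/81$ and is larger than $C'$ and $S_z(P)$.

The point found in $F$ is
$$f=\big(t,\dots,t,\ \tfrac{2+t}3,\ \tfrac{2t}3,\tfrac{2t}3,\tfrac{2t}3\big).$$
Its downward orthant misses $P$. Within $E$, its upward orthant hits $C$, possibly $C'$ and $S_z(P)$, and nothing else. Put $C_j=C\cap U_j(f)$. For $i\le4$, the box $C_i$ has the stated volume and corner.

Fix $i\le4$, and distinguish two classes among the descendants of $E$ now in $L$:

- **(a)** the descendants of $S_j(E)$, $S_j(P)$ and $S_j(F)$ with $j\le d$;
- **(b)** the boxes $C_1,\dots,C_{i-1}$, together with all boxes outside class (a) that have $u_i=1$ and descend from $C'$, $S_z(P)$ or $F$.

Every remaining box other than $C_i$ is smaller than $C_i$. This is clear for $C'\cap U_i(f)$, for $S_z(P)\cap U_i(f)$, and for $C_j$ with $i<j\le d$. The only others are the $C_j$ with $j>d$ and $S'_i(F)$. Their volumes are at most $(1-t)^{n-4}\mathrm{Vol}(C)$ and $2t(1-t)^{n-4}\mathrm{Vol}(C)$ respectively. By (1), both bounds are less than $t(1-t)^3\mathrm{Vol}(C)$. So while $C_i$ is in $L$, every orthant from $E$ comes from class (a) or (b).

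Class (a) produces only downward orthants, and these miss $C$ and class (b). Indeed, for $j\le d$ and any box $B$, the word of $S_j(B)$ ends in $0000$. Every child other than $S_1(B),\dots,S_d(B)$ has a 1 among its last four letters. Moreover, orthants from $S_j(P)$ lie in $\{x_z<2/3\}$ and so miss $F$, while those from $S_j(F)$ lie in $\{x_{n-2}<2/3\}$ and so miss $P$.

Thus descendants of class (b) are cut only at points found in descendants of class (b). By induction, all these boxes have $u_i>t$ and all these points have $y_i>t$. Indeed, such a point is an upper corner or satisfies (2) with $c=f_i=t$, and a cut can only replace $u_i$ by $y_i$. Hence upward orthants from class (b) miss $C_i$.

Finally, downward orthants from $C_j$ with $j<i$ lie in $\{x_j<t\}$. Those from $C'$ and $S_z(P)$ lie in $\{x_{n-1}<4/9\}$, and those from $F$ lie in $\{x_{n-2}<2/3\}$. All of them miss $C_i$. ∎

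### 4.4 Combining the two steps

For $v_0>0$, $k\ge1$ and $0\le p\le2^k$, put
$$t_{k,p}=1-(1-\theta)\,p\,2^{-k},\qquad b_k=3^{-13}\,\theta\,v_0\,k^{-11}\,2^{-7k/2}.\tag{3}$$

**Proposition 1.** *Let $N_0$ be an isolated node of volume at least $v_0$. Its descendants can be answered so that the following holds. Suppose a box of volume less than $b_k$ is selected after $N_0$ has entered $L$. Then for all $i\le4$ and $1\le p\le2^k$, a cutter in direction $i$ with $u_i=t_{k,p}$ has already been selected. The point found in it satisfies (2) and $\|u-y\|_\infty<b_{k+1}$.*

*Proof.* Repeated branching gives a ternary tree of isolated nodes. For $1\le p\le 2^k$ let $\ell_{k,p}=\lceil\log_3(3pk^3)\rceil$. Then
$$\sum_{k,p}3^{-\ell_{k,p}}\le\sum_{k\ge1}\frac{k+1}{3k^3}<1.$$
By the converse of Kraft's inequality, there are ternary words of these lengths, none a prefix of another. Use the corresponding nodes as leaves, with values $t_{k,p}$, and branch all other nodes that arise. Answer the cutters of leaf $(k,p)$ so close to 1 that, besides (2), $\|u-y\|_\infty<b_{k+1}$.

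We have $16/729>3^{-7/2}$ and $3^{\ell_{k,p}}\le9pk^3$. Also $t_{k,p}\ge\theta$ and $1-t_{k,p}\ge p2^{-k}/3$. By Lemmas 3 and 4, each cutter of leaf $(k,p)$ has volume at least
$$\frac4{81}\,\theta\Big(\frac{p2^{-k}}3\Big)^3(9pk^3)^{-7/2}v_0=4\cdot3^{-14}\,\theta v_0\,p^{-1/2}\,2^{-3k}k^{-21/2}\ \ge\ b_k .$$
Until this cutter is selected, $L$ contains it or one of its ancestors. No box of volume less than $b_k$ can be selected in that time. ∎

## 5 Two Non-terminating Runs

The first answer will be a number $\sigma\in(0,1)$. Put $V=\sigma^2(1-\sigma)$, and take $v_0=\theta^5V/48$ in (3). Then $b_k/V$ depends only on $k$ and $\theta$. Since $7/2<4$, there is $k_0=k_0(\theta)$ with
$$2^{-4k}V<b_{k+1}\qquad\text{for all }k\ge k_0.\tag{4}$$
Let $\gamma=b_{k_0}/(2V)$. It depends only on $\theta$, and $\gamma<3^{-13}\theta^6$. We treat two choices of parameters together.

- **Run A.** Take $\theta=2/3$, $\sigma=\gamma$, $\mu=0$, and any $n\ge8$.
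- **Run B.** Take any $\theta\in(0,2/3]$, $\sigma=1-\gamma$ and $\mu=1-\gamma/2$. Take $n$ so large that (1) holds and $\mu^{n-4}\le\gamma V$.

### 5.1 The opening

Give $\sigma$ to $X$, and give 0 at the next two steps. The first of these selects one of $P(X),Q(X),R(X)$. It deletes all the $S'_j(X)$, reduces a second of the three boxes to volume $V$, and leaves the third intact. The next step deletes the third. Now $L$ consists of the $S_j(X)$, each of volume at most $\sigma V$, and a box
$$G=(0,1)^z\times W,\qquad W\text{ a cyclic shift of }(\sigma,1)\times(0,\sigma)\times(0,\sigma).$$
So $G$ is selected next, and we give it the answer $\theta$.

In Run A the opening ends here. The *base boxes* are the descendants of $S_1(X),\dots,S_z(X)$.

In Run B the base boxes are the descendants of $S_1(X),\dots,S_d(X)$, and one more step makes them small. The step on $G$ hits no $S_j(X)$, since $\theta<\sigma$. The children of $G$ have volume at most $V/4<\sigma V$, so $T=S_z(X)$ is selected next. Give it the answer $\mu$ and declare its children high. The point found is
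$$y=(\mu,\dots,\mu,\ y_z,\ \sigma\mu,\sigma\mu,\sigma\mu),\qquad y_z>\sigma.$$

In both runs, every base box that is selected gets the answer 1.

**Lemma 5.** *At the end of the opening:*

1. *all the $S_j(G)$, and at least one of $P(G),Q(G),R(G)$, are in $L$;*
2. *every box of $L$ outside $G$ has volume at most $\gamma V$;*
3. *for every base box, the product of its side lengths in coordinates $5,\dots,n$ is at most $V$.*

*Proof.* For $S_j(X)$, the product in item 3 equals its volume if $j\ge5$, and equals $\sigma^{n-4}$ otherwise. Both are at most $V$ in either run. Items 1 and 2 are immediate in Run A, so consider Run B.

In the two tail coordinates where $G$ has side $(0,\sigma)$, the point $y$ exceeds $\sigma\theta$. So $y^\uparrow$ misses every child of $G$ with a 0 in one of these positions. The orthant $y^\downarrow$ misses $G$. This proves item 1.

The children of $T$ have volume at most $(1-\mu)V$. For $j\le d$, the orthant $y^\downarrow$ hits $S_j(X)$. In each coordinate $i\ne j$, at most a fraction $1-\mu$ of the side of $S_j(X)$ lies above $y_i$. So the piece in $D_i(y)$ has volume at most $(1-\mu)V$. The piece in $D_j(y)$ has $n-1$ sides of length at most $\mu$, and hence volume at most $\mu^{n-1}\le\gamma V$. ∎

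### 5.2 Isolating a node

By Lemma 5, the next box selected is one of $P(G),Q(G),R(G)$. Call it $H$ and give it the answer $\theta/2$. Declare $S_j(G)$ and $S_j(H)$ low for $j\le d$. Declare high all other boxes of $L$ inside $G$, except $S_z(H)$.

**Lemma 6.** *Before any further box outside $G$ is selected, $S_z(H)$ is replaced by an isolated node $N_0$ of volume at least $v_0$.*

*Proof.* Rescale the tail of $G$ to $(0,1)^3$, and assume by symmetry that $H=P(G)$. The tail of each $S_j(H)$ is contained in $(\theta,1)\times(0,\theta^2/2)\times(0,\theta/2)$.

The step on $H$ hits no $S_j(G)$. Its upward orthant lies in $\{x_{n-2}>\theta\}$, and the first $z$ coordinates of its point equal $\theta/2$.

Consider the high boxes inside $G$ other than $S_z(G)$. Their orthants miss every $S_j(G)$ and every $S_j(H)$. Indeed, a high child of $H$ has a 1 in its tail and lies in $\{x_{n-2}>\theta\}$, and the other high boxes lie in $\{x_{n-1}>\theta\}$ or $\{x_n>\theta\}$.

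The box $S_z(G)$ has volume $\theta^3(1-\theta)V$. It is larger than the low boxes, than $S_z(H)$, and than all boxes outside $G$, so it is selected before them. Its answer 0 removes $\{x_z>\theta\}$ from $G$. This replaces $S_z(H)$ by a node $N_0$ with $z$-side $(\theta/2,\theta)$ and volume
$$\theta(1-\theta)(\theta/2)^4V\ge v_0.$$

It remains to check the later orthants. Those from base boxes miss $G$. In Run B, those from $T$ lie in $\{x_z>\sigma\}$, so they miss $N_0$ and the low boxes. For $j\le d$, the box $S_j(H)$ produces only downward orthants, which lie in $\{x_z<\theta/2\}$. Downward orthants from the $S_j(G)$ lie in $\{x_{n-2}<\theta\}$.

Finally, Lemma 2 applies to $S_1(G),\dots,S_d(G)$, because upward orthants from $H$ lie in $\{x_{n-2}>\theta\}$. So their upward orthants lie in $\{x_{n-1}>\theta^2/2\}$. None of these orthants meets $N_0$. ∎

We answer the descendants of $N_0$ as in Proposition 1. This completes the description of both runs.

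### 5.3 Boxes that are never selected

**Definition 4 (Safe points and needles).** A point $y$ is *safe* if at least one of the following holds:

- $y_z<\theta$;
- $y_i\le\theta$ for some $i\le4$;
- $y_i\le\mu$ for all $i\le d$.

A *needle* is a base box whose upper corner is not safe.

The safe points form a downward-closed set, so among base boxes a needle can only descend from a needle. No upward orthant hits a base box. Indeed, each one lies in $\{x_j>\sigma\}$ for a tail coordinate $j$ or, in Run B, in $\{x_z>\sigma\}$.

**Lemma 7.** *As long as no needle has been selected, every downward orthant has a safe apex. Moreover, every needle has $l_z<\theta$ and $l_j=0$ for all tail coordinates $j$.*

*Proof.* The points found in $X$, $G$, $H$ and, in Run B, $T$ are safe by inspection. Later downward orthants from $G$ have $y_z<\theta$. The apex of an orthant from a base box is its upper corner, which is safe.

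The claim on lower corners holds for the initial base boxes. Let $y$ be safe and suppose that $Z\cap D_j(y)$ is a needle. Its upper corner is at most $y$ in all coordinates before $j$. Hence either $j\le d$, or $j=z$ and $y_z<\theta$. Its lower corner differs from that of $Z$ only in coordinate $j$, where it equals $y_j$. So the claim is preserved. ∎

**Proposition 2.** *No needle is ever selected.*

*Proof.* Suppose $Z$ is the first needle selected, and let $v$ be its volume. Lemma 5 gives $v\le\gamma V<b_{k_0}$. Choose $k\ge k_0$ with $b_{k+1}\le v<b_k$.

Fix $i\le4$ and $1\le p\le2^k$. By Lemma 6 and Proposition 1, a cutter in direction $i$ with value $t_{k,p}$ has been selected earlier. Let $y$ be the point found in it, so that
$$t_{k,p}-b_{k+1}<y_i<t_{k,p}.$$
We claim that $y_i$ is not in the $i$th side of $Z$.

Suppose it is, and let $Z'\supseteq Z$ be the needle that was in $L$ when $y$ was found. Then $l_j(Z')<y_j$ for every $j$:

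- for $j=i$, by assumption;
- for the other $j\le d$, by (2), since the cutter has $u_j=1$ and $l_j(Z')$ is zero or a coordinate of an earlier point;
- for $j=z$, again by (2), since the cutter has $u_z=\theta>l_z(Z')$;
- in the tail, because $l_j(Z')=0$.

So $y^\downarrow$ hit $Z'$, and $Z\subseteq D_j(y)$ for some $j$. If $j<i$, the $j$th side of $Z$ lies in $(y_j,1)$, which gives $v<b_{k+1}$. If $j\ge i$, the $i$th side of $Z$ avoids $y_i$. Both are contradictions, and the claim follows.

As $Z$ is a needle, $u_i(Z)>\theta=t_{k,2^k}$. Take $p$ with $t_{k,p}<u_i(Z)\le t_{k,p-1}$. The claim gives $l_i(Z)>t_{k,p}-b_{k+1}$. So the $i$th side of $Z$ has length at most
$$(1-\theta)2^{-k}+b_{k+1}\le2^{-k}.$$
This holds for $i=1,\dots,4$. Lemma 5 and (4) now give $v\le2^{-4k}V<b_{k+1}$, contrary to the choice of $k$. ∎

**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. For every $n\ge8$ and every deterministic tie-breaking rule, there is a monotone partition of $[0,1]^n$ on which Algorithm 1 has $\mathrm{Vol}(L)>\delta_0$ after every step.*

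**Theorem 2.** *For every $\delta\in(0,1)$ there is $n_0$ with the following property. For every $n\ge n_0$ and every deterministic tie-breaking rule, there is a monotone partition of $[0,1]^n$ on which Algorithm 1 has $\mathrm{Vol}(L)>\delta$ after every step.*

*Proof of both theorems.* Let $K$ be the interior of the set of points of $X$ that are not safe, have all tail coordinates below $\sigma$, and in Run B also have $x_z<\sigma$. No upward orthant meets $K$. By Lemma 7 and Proposition 2, no downward orthant does either. Hence $\mathrm{Vol}(L)\ge\mathrm{Vol}(K)$ at all times. By Lemma 1, the run is produced by a monotone partition.

In Run A, $\mathrm{Vol}(K)=\gamma^3/243$, which does not depend on $n$. In Run B,
$$\mathrm{Vol}(K)\ge1-5\theta-4\gamma-\mu^{n-4}>1-10\theta,$$
and we take $\theta=(1-\delta)/10$. ∎

Lemma 1 in fact gives two partitions that disagree on all of $K$ and produce the same infinite run. So no further processing of the oracle's answers can classify $K$.

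**Remark 1.** Suppose both orthants are propagated even when $\lambda\in\{0,1\}$, and give the same answers. If the unconfirmed orthant never hits a box, the run is unchanged and does not terminate. Otherwise, apply Lemma 1 to the confirmed orthants up to the first step where it does. For one of the two resulting partitions, that step misclassifies a set of positive volume. Thus this variant either fails to terminate or is unsound.

## 6 Restoring Convergence

Fragmentation does harm only because it influences which box is selected. A rule that is insensitive to fragmentation removes the obstruction.

**Proposition 3.** *In line 1 of Algorithm 1, draw $B$ with probability $\mathrm{Vol}(B)/\mathrm{Vol}(L)$. Then for every $n\ge3$, every $\delta\in(0,1)$ and every monotone partition, the expected number of steps is at most $2(n2^{n+1})^n\,\delta^{-(n-1)}$.*

*Proof.* Let $\Omega$ be the set of points of $(0,1)^n$ that lie in the closure of no propagated orthant, and let $v=\mathrm{Vol}(\Omega)=\mathrm{Vol}(L)$. If $a\le x\le b$ and $a,b\in\Omega$, then $x\in\Omega$.

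Put $s=v/(n2^{n+1})$, and call $x$ *deep* if $x\pm s\mathbf 1\in\Omega$. Each line $\{a+\tau\mathbf 1\}$ meets $\Omega$ in an interval, in which the points that are not deep have $\tau$-length at most $2s$. Integrating over the $n$ faces $\{a_i=0\}$ shows that these points have total volume at most $2ns$.

Selecting a box removes a fraction $\lambda^n+(1-\lambda)^n\ge2^{1-n}$ of it, as in [1, Lemma 1]. Call the box *good* if this part contains a deep point. The other boxes have total volume at most $2^{n-1}\cdot2ns=v/2$. So each step selects a good box with probability at least $1/2$.

Such a step removes from $\Omega$ a cube of side $s$ with a corner at the deep point. By convexity, $v^{1-n}$ then increases by at least $(n-1)v^{-n}s^n\ge(n2^{n+1})^{-n}$. This quantity starts at 1 and never decreases, and the algorithm stops once it reaches $\delta^{1-n}$. Hence there are at most $(n2^{n+1})^n\delta^{1-n}$ good steps, and the bound follows. ∎

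The exponent is optimal, by a standard volume argument. Take the simplex example of [1], $\overline X=\{\sum_i x_i\ge1\}$, and let $s=2\,n!\,\delta\le1$. The layer $\{x\in X:1-s<\sum_i x_i<1\}$ has volume at least $2\delta$. Each step classifies at most $s^n/n!$ of it. So for fixed $n$, every selection rule needs $\Omega(\delta^{-(n-1)})$ steps.

## 7 Conclusions

In the exact-search model, selecting the largest box and propagating dominance cannot be combined with any guarantee of convergence. From dimension 8 on the algorithm can run forever, and in high dimension it can leave almost all of the cube unclassified. The cause is the selection rule: with selection in proportion to volume, the same decomposition and propagation attain the optimal exponent.

We do not know whether Algorithm 1 always terminates for $3\le n\le7$. Our partitions are built adaptively, and it also remains open whether termination can fail for smooth or convex fronts.

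## References

1. A. Bakhirkin, N. Basset, O. Maler, and J.-I. Requeno Jarabo. Learning Pareto front and application to parameter synthesis of STL. Preprint; see also HAL hal-02125140.
2. N. Bousquet. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Annales de la Faculté des Sciences de Toulouse*, 21, 2012.
3. K. Dächert and K. Klamroth. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization*, 61, 2015.
4. G. Eichfelder and L. Warnow. An approximation algorithm for multi-objective optimization problems using a box-coverage. *Journal of Global Optimization*, 83, 2022.
5. G. Gokaj, L. Marianczuk, and C. Truschel. Output-sensitive algorithms for Pareto sum. arXiv:2612.04317.
6. R. J. Kunsch. The difficulty of Monte Carlo approximation of multivariate monotone functions. arXiv:1803.00099, 2018.
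7. J. Legriel, C. Le Guernic, S. Cotton, and O. Maler. Approximating the Pareto front of multi-criteria optimization problems. In *TACAS*, pages 69–83, 2010.
8. O. Maler. Learning monotone partitions of partially-ordered domains (work in progress). HAL hal-01556243, 2017.
9. A. Mambakam, J.-I. Requeno Jarabo, A. Bakhirkin, N. Basset, and T. Dang. Mining of extended signal temporal logic specifications with ParetoLib 2.0. *Formal Methods in System Design*, 2024.
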